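# A Tangent-Line Proof of the Variational Upper Bounds for Probabilistic Graphical Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wexler and Geiger (2008) bounded the likelihood of data in a graphical model from above by sums that factor like a tractable distribution. Their proof uses the weighted power-mean inequality with weights that vary with the hidden variables, the arithmetic-geometric means inequality and, for the efficient form of the bound, a two-case lemma based on Hölder's inequality. We prove both forms from the inequality $1+\log t\le t$ and one cancellation. The proof invokes no other inequality and has no case analysis, and the efficient form no longer depends on the basic one. It also shows that two hypotheses of the efficient form can be dropped.

**Key words:** graphical models, likelihood, tangent-line inequality, variational upper bounds.

## 1. INTRODUCTION

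MANY MODELS OF SEQUENCE EVOLUTION explain observed DNA through a large number of hidden variables. The likelihood of the data is a sum over all joint values of these variables, and once neighboring sites interact this sum is usually too expensive to evaluate. Variational methods estimate it from below with the help of a simpler distribution (Jordan et al., 1999). An upper bound is then needed to certify the estimate.

Wexler and Geiger (2007, 2008) gave such a bound for general products of potentials and applied it to phylogenetic models. Their main result has a basic form and an efficient form, which are Theorems 1 and 2 of the 2008 paper. We know of no proof of these theorems other than theirs. Different upper bounds have been obtained from convex combinations of trees (Wainwright et al., 2002) and from Hölder's inequality (Liu and Ihler, 2011; Bouchard and Lakshminarayanan, 2015).

This paper gives a simpler proof of both theorems. The bounds involve powers $Q^k$ of the approximating distribution. We show that the likelihood is already bounded when $Q^k$ is replaced by a tangent line, viewed as a function of the exponent $k$. The basic form follows because the line lies below $Q^k$. The efficient form follows because a line can be interpolated between integer exponents without error.

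Section 2 fixes notation and reviews the known derivation. Section 3 contains the whole proof, and Section 4 compares the two arguments. The appendix deduces the companion bound on the most probable explanation.

## 2. PRELIMINARIES

We describe the setting (Section 2.1) and the earlier arguments closest to ours (Section 2.2).

### 2.1. Model and notation

Let $X$ be a finite set of variables with finite domains, partitioned into hidden variables $H$ and observed variables $Y$, and fix an observation $y$. Let $D_1,\dots,D_n$ be possibly overlapping subsets of $X$, and let $d_i$ be the restriction of $x=(h,y)$ to $D_i$. The target distribution $P$ and the approximating distribution $Q$, which need not be normalized, are

$$P(x)=\frac{F(x)}{K},\qquad F(x)=\prod_{i=1}^n\Psi_i(d_i),\qquad Q(x)=\prod_{i=1}^n\Phi_i(d_i).$$

Throughout, $K>0$, $\Psi_i>0$ and $\Phi_i>1$.

This covers both theorems of Wexler and Geiger (2008). Their Theorem 1 has $K=1$, and they impose $\Phi_i>1$ just before their Eq. 4. In their Theorem 2, our $F,Q,\Psi_i,\Phi_i$ are the unnormalized $\tilde P,\tilde Q,\tilde\Psi_i,\tilde\Phi_i$. (That statement prints $P=\tilde P/K=\prod_i\tilde\Psi_i$, where $\tilde P=\prod_i\tilde\Psi_i$ is meant, and likewise for $Q$.)

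Logarithms are natural. Suppressing arguments, we write

$$a_i=\log\Phi_i>0,\qquad r_i=\frac{\log\Psi_i}{\log\Phi_i},\qquad g=\prod_{m=1}^n a_m^{1/n}.$$

Thus $a_i$ and $r_i$ depend only on $d_i$, and

$$\sum_i a_i=\log Q,\qquad \sum_i a_ir_i=\log F. \tag{1}$$

For each $i$ we have $\sum_h=\sum_{d_i}\sum_{h\setminus D_i}$. The outer sum runs over the instantiations of $D_i$ that agree with $y$, and the inner sum over the remaining hidden variables. The bounds are built from the positive numbers

$$S_k=S_k(i,d_i)=\sum_{h\setminus D_i}\frac{Q^k}{g}=\sum_{h\setminus D_i}\prod_m\frac{\Phi_m(d_m)^k}{[\log\Phi_m(d_m)]^{1/n}},\qquad k\in\mathbb R.$$

### 2.2. Known derivations

Wexler and Geiger write $F$ as a weighted geometric mean of the numbers $\Psi_i^{1/w_i(h)}$ and apply the power-mean inequality. They choose $w_i(h)=a_i/\log Q$, exchange bases and exponents, and use the arithmetic-geometric means inequality to make the denominator of the weights factor. This gives a bound in terms of $S_{r_i}$. To pass to $S_0$, $S_1$ and $S_2$, they prove a lemma by two applications of Hölder's inequality, one for $0<r_i\le1$ and one for $1\le r_i<2$.

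The devices we use instead are classical. Summing tangent-line inequalities so that their linear terms cancel is Pólya's method for the arithmetic-geometric means inequality (see Steele, 2004, Chapter 2), and Eq. 3 below is his proof. Summing such inequalities over hidden variables is a standard route to mean-field lower bounds (e.g., Xing et al., 2003). We place the point of tangency at the target distribution, much as Ji and Shen (2019) obtain an upper bound by applying Gibbs' inequality under the true posterior. The division by $S_k$ in Section 3.2 is the normalization familiar from the textbook proof of Hölder's inequality.

## 3. A DIRECT PROOF OF THE VARIATIONAL UPPER BOUNDS

The function $t-1-\log t$ has derivative $1-1/t$, so its minimum on $t>0$ is its value $0$ at $t=1$. Taking $t=u/v$ gives the only inequality we need:

$$v\,(1+\log u-\log v)\le u\qquad(u,v>0). \tag{2}$$

### 3.1. The upper bound

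Fix $h$. Apply Eq. 2 with $u=a_i$ and $v=g$, and sum over $i$. The logarithms cancel by the definition of $g$, leaving

$$ng\le\log Q. \tag{3}$$

Next consider the tangent to the curve $k\mapsto Q^k$ at the point where its height is $F$:

$$T(k)=F\,(1+k\log Q-\log F).$$

By Eqs. 1 and 3,

$$\sum_i a_iT(r_i)=F\,(\log Q+\log F\log Q-\log Q\log F)=F\log Q\ \ge\ ngF. \tag{4}$$

Dividing by $ngK$ and summing over $h$, we obtain

$$P(Y=y)\le\frac1{nK}\sum_i\sum_{d_i}a_i\left[\sum_{h\setminus D_i}\frac{T(r_i)}{g}\right]. \tag{5}$$

Since $a_i>0$, any upper bound on the bracket gives an upper bound on the likelihood. Both theorems arise in this way.

**Theorem 1 (upper bound; Wexler and Geiger, 2008).** *In the setting of Section 2.1,*

$$P(Y=y)\le\frac1{nK}\sum_i\sum_{d_i}\log\Phi_i(d_i)\left[\sum_{h\setminus D_i}\prod_m\frac{\Phi_m(d_m)^{\frac{\log\Psi_i(d_i)}{\log\Phi_i(d_i)}}}{[\log\Phi_m(d_m)]^{1/n}}\right]. \tag{6}$$

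**Proof.** Eq. 2 with $u=Q^{r_i}$ and $v=F$ reads $T(r_i)\le Q^{r_i}$. Substitute this in Eq. 5. ■

### 3.2. The efficient upper bound

The exponent in Eq. 6 changes with $d_i$, which makes the bound costly when the potentials have large tables. The efficient form uses only integer exponents.

**Theorem 2 (efficient upper bound).** *In the setting of Section 2.1, for each $i$ and $d_i$ write $r_i=j+\theta$ with $j$ an integer and $0\le\theta<1$, and let $\Lambda_i(d_i)=S_j^{1-\theta}S_{j+1}^{\theta}$. Then*

$$P(Y=y)\le\frac1{nK}\sum_i\sum_{d_i}\log\Phi_i(d_i)\cdot\Lambda_i(d_i). \tag{7}$$

**Proof.** Fix $i$ and $d_i$, so that $\Lambda=\Lambda_i(d_i)$ and each $S_k$ are constants. Apply Eq. 2 with $u=\Lambda Q^k/S_k$ and $v=F$, divide by $g$, and sum:

$$\sum_{h\setminus D_i}\frac{T(k)+F\log(\Lambda/S_k)}{g}\ \le\ \frac{\Lambda}{S_k}\sum_{h\setminus D_i}\frac{Q^k}{g}\ =\ \Lambda .$$

Average this over $k=j$ and $k=j+1$ with weights $1-\theta$ and $\theta$. The term $T(k)$ averages to $T(r_i)$ because $T$ is affine, and $\log(\Lambda/S_k)$ averages to $0$ by the definition of $\Lambda$. Hence the bracket in Eq. 5 is at most $\Lambda$. ■

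Theorem 2 of Wexler and Geiger (2008) is the special case in which $\Psi_i>1$ and $r_i<2$ for all $i$ and $d_i$. On their set $L_i$, where $\Phi_i>\Psi_i$, we then have $j=0$, and on their set $U_i$, where $\Phi_i\le\Psi_i$, we have $j=1$. So $\Lambda_i(d_i)$ equals, respectively,

$$\Lambda_{L_i}=S_1^{\,r_i}S_0^{\,1-r_i}\qquad\text{or}\qquad\Lambda_{U_i}=S_1^{\,2-r_i}S_2^{\,r_i-1},$$

and Eq. 7 is exactly their Eq. 6.

## 4. DISCUSSION

Each theorem has been proved by two substitutions in Eq. 2 and the cancellation in Eq. 4. Power means, the weights $w_i(h)$, the exchange of bases and exponents, Hölder's inequality and the two-case lemma are not needed, and Section 3 relies on no cited result.

For Theorem 1 the original argument is already short once the classical inequalities are granted, and the gain is that they need not be granted. Some convexity must remain. With no hidden variables and $\Phi_i=e$, the theorem states that $\prod_i\Psi_i\le\frac1n\sum_i\Psi_i^n$, which is the arithmetic-geometric means inequality itself.

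The larger saving is in Theorem 2. The original route first reaches the convex quantity $S_{r_i}$, and then needs a separate inequality to interpolate it. Eq. 5 stops earlier, at a quantity affine in $r_i$, for which interpolation is an identity. The argument is therefore the same for every real $r_i$. The hypotheses $\Psi_i>1$ and $r_i<2$ serve only to limit the sums that must be computed to $S_0$, $S_1$ and $S_2$.

Under those hypotheses the bounds proved here are the original ones, so their cost and accuracy are unchanged. The lower bounds and higher-order variants that Wexler and Geiger discuss outside their theorems are not treated here.

## 5. APPENDIX

### The bound on the most probable explanation

Eq. 4 holds for each $h$ separately, so it also yields the remaining theorem of Wexler and Geiger (2008), which they state with $K=1$.

**Theorem 3 (upper bound on the MPE; Wexler and Geiger, 2008).** *In the setting of Section 2.1, if $h^*$ maximizes $P(h,y)$, then*

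$$P(h^*,y)\le\frac1{nK}\sum_i\max_{d_i}\left\{\log\Phi_i(d_i)\cdot\max_{h\setminus D_i}\prod_m\frac{\Phi_m(d_m)^{\frac{\log\Psi_i(d_i)}{\log\Phi_i(d_i)}}}{[\log\Phi_m(d_m)]^{1/n}}\right\}.$$

**Proof.** Eq. 4 and $T(r_i)\le Q^{r_i}$ give $F\le\frac1n\sum_i a_iQ^{r_i}/g$ at $h^*$. Divide by $K$ and bound each summand by its maximum over $h$. ■
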